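# On the Comparison of Channels by Arimoto Informations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Arimoto α-informations connect the statistical information of De Groot (α = 0) with the information of Shannon (α = 1). Each of them orders the channels with a given finite input alphabet: one channel dominates another if it transmits at least as much α-information under every prior. This paper determines all implications between these orderings. For three or more inputs and β ≠ α, the α-ordering implies the β-ordering if and only if α < β ≤ 2. For two inputs the range is larger. Its boundary is 1/α + 1/β = 1 when β ≥ 3, and it is given by an integral of a Wright function when 2 < β < 3. The starting point is a representation of the β-information as an average of α-informations over priors, valid for 0 ≤ α < β < 2. For 0 < α < 2, all continuous uncertainty functions and all f-divergences that are monotone under the α-ordering are characterized by complete monotonicity. As an application, a discrete memoryless channel is more capable than another if and only if its random coding exponent is at least as large for all rates and input distributions. The corresponding inequality between sphere-packing exponents holds for two inputs and can fail for three.**

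***Index Terms*—Arimoto information, comparison of experiments, complete monotonicity, error exponent, f-divergence, less noisy channel, more capable channel, stable distribution, statistical information.**

## I. Introduction

De Groot [6] measured the information in an observation by the expected decrease of an uncertainty function $g$ when the prior distribution $\pi$ is replaced by the posterior. The Bayes error $g(\pi)=1-\max_i\pi_i$ gives the statistical information, and the entropy gives the Shannon information. Arimoto [2] introduced the uncertainty functions

$$h_\alpha(\pi)=\frac{1}{1-\alpha}\Big[1-\Big(\sum_i\pi_i^{1/\alpha}\Big)^{\alpha}\Big],\qquad \alpha>0,\ \alpha\ne1 .$$

Liese and Vajda [13] studied the resulting informations $I_\alpha(\pi,W)$ of a channel $W$ with two inputs. They showed that the statistical and Shannon informations are the limiting cases $\alpha=0$ and $\alpha=1$.

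The case $\alpha=0$ has a distinguished place in [13]. Every f-divergence is an average of the informations $I_0(\pi,W)$ over priors $\pi$ ([13, Theorem 11], see also [16]). Hence a channel with two inputs that has more statistical information under every prior has more of every other information. This paper asks how much of this survives for $\alpha>0$. Which informations are averages of α-informations, in particular of Shannon informations? If

$$I_\alpha(\pi,W)\ge I_\alpha(\pi,V)\qquad\text{for all }\pi, \tag{1}$$

for which $\beta$ must the same hold with $I_\beta$?

For $\alpha=0$ and two inputs, (1) is the ordering of Blackwell [4]. For $\alpha=1$ it is the more capable ordering of Körner and Marton [12]. The general relation was defined by Hirche [11] in terms of the Rényi order $1/\alpha$. He worked with one order at a time and found the extremal binary-input symmetric channels, extending Geng *et al.* [9]. Different orders have been related for a uniform binary input when one of the two channels is the binary erasure or binary symmetric channel, see Guillén i Fàbregas *et al.* [10] and Alsan [1]. Sakai and Iwata [18] bounded the conditional Rényi entropy of one order by that of another. We have found no earlier result on implications between the orderings (1) for arbitrary pairs of channels, apart from the consequences of Blackwell's ordering. Nor have we found a description of the functionals that are monotone under the more capable ordering.

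Section II contains the definitions and two lemmas. In Section III we prove that $I_\beta$ is an average of $I_\alpha$ over priors whenever $0\le\alpha<\beta<2$. Thus the orderings are nested on $[0,2]$ for every finite input alphabet.

In Section IV we characterize, for $0<\alpha<2$, the uncertainty functions that respect (1). For $0<\alpha\le1$ they are exactly the averages of $h_\alpha$ over reweighted arguments. We also show that, under (1), equality of the β-informations at a single strictly positive prior forces the channels to be equivalent, provided $\alpha<\beta<2$.

Section V gives the complete list of implications between the orderings. Section VI treats f-divergences and shows that, for two inputs, (1) implies the less noisy ordering exactly when $\alpha\le1/2$. Section VII applies the results to error exponents.

## II. Arimoto Informations and Orderings

Let $m\ge2$. A channel is an $m$-tuple $W=(P_1,\dots,P_m)$ of probability measures on a measurable space, with densities $p=(p_1,\dots,p_m)$ relative to a σ-finite measure $\mu$. Channels being compared have the same $m$ but may have different output spaces.

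Products and powers of vectors are taken coordinatewise. For $x\in\mathbb R_+^m=[0,\infty)^m$ put $|x|=\sum_i x_i$ and $\|x\|=(\sum_i x_i^{1/\alpha})^\alpha$, where $\|x\|=\max_i x_i$ if $\alpha=0$. The unit vectors are $e_i$. The set of probability vectors is $\Delta$, and $\Delta^\circ=\Delta\setminus\{e_1,\dots,e_m\}$.

*Definition 1:* An *uncertainty function* is a continuous $g:\mathbb R_+^m\to\mathbb R$ that is positively homogeneous of degree one and vanishes on the coordinate axes. For $w\in\mathbb R^m_+$ we put

$$H_g(w,W)=\int g(wp)\,d\mu .$$

Since $|g(x)|\le\text{const}\cdot|x|$, this integral is finite and continuous in $w$. For $w=\pi\in\Delta$ it is the expected value of $g$ at the posterior distribution. Concavity of $g$ is not assumed.

The homogeneous Arimoto entropies are

$$h_\alpha(x)=\frac{|x|-\|x\|}{1-\alpha}\quad(\alpha\ge0,\ \alpha\ne1),\qquad h_1(x)=|x|\ln|x|-\sum_i x_i\ln x_i .$$

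They are nonnegative uncertainty functions. If $x$ is split into blocks $x^{(1)},\dots,x^{(k)}$, the definition gives

$$h_\alpha(x)=h_\alpha\big(\|x^{(1)}\|,\dots,\|x^{(k)}\|\big)+\sum_l h_\alpha(x^{(l)}). \tag{2}$$

We write $H_\alpha=H_{h_\alpha}$ and $I_\alpha(\pi,W)=h_\alpha(\pi)-H_\alpha(\pi,W)$.

*Definition 2:* We write $W\succeq_\alpha V$ if (1) holds, that is, if $H_\alpha(w,W)\le H_\alpha(w,V)$ for all $w\in\mathbb R_+^m$. An uncertainty function $g$ *respects* $\succeq_\alpha$ if $W\succeq_\alpha V$ implies $H_g(w,W)\le H_g(w,V)$ for all $w$.

*Lemma 1:* Let $\alpha\ge0$. i) Let $W^+=(P_1,\dots,P_m,P_m)$, and define $V^+$ likewise. Then $W^+\succeq_\alpha V^+$ if and only if $W\succeq_\alpha V$. ii) If $W\succeq_\alpha V$ and $W'\succeq_\alpha V'$, then the product channels satisfy $W\otimes W'\succeq_\alpha V\otimes V'$.

*Proof:* By (2),

$$H_\alpha(w,W^+)=H_\alpha\big((w_1,\dots,w_{m-1},\|(w_m,w_{m+1})\|),W\big)+h_\alpha(w_m,w_{m+1}),$$

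which proves i). For ii), let $p'_j$ be the densities of $W'$ relative to $\mu'$, and put $\bar w_i(\omega)=\|(w_{ij}p_j'(\omega))_j\|$. By (2), $H_\alpha(w,W\otimes W')$ equals $\int H_\alpha(\bar w(\omega),W)\,d\mu'(\omega)$ plus a term not depending on $W$. Hence $W\otimes W'\succeq_\alpha V\otimes W'$. Now repeat the argument for the second factor. □

The next lemma turns linear inequalities into pairs of channels.

*Lemma 2:* Let $Lg=\sum_kc_k\,g(x^{(k)})$ be a finite sum with $c_k\in\mathbb R$, $x^{(k)}\in(0,\infty)^m$ and $\sum_kc_kx^{(k)}=0$. There are $\varepsilon>0$ and channels $W,V$ with finite outputs and positive transition probabilities such that

$$H_g(w,V)-H_g(w,W)=\varepsilon\,L[g(w\,\cdot)]$$

for all $w$ and all $g$ homogeneous of degree one. In particular, $W\succeq_\alpha V$ if $L[h_\alpha(w\,\cdot)]\ge0$ for all $w$.

*Proof:* A channel with finite output is a list of columns in $\mathbb R_+^m$ with sum $\mathbf 1=(1,\dots,1)$. Its value $H_g(w,\cdot)$ is the sum of $g(wx)$ over the columns $x$. Put

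$$v=\sum_{c_k>0}c_kx^{(k)}=\sum_{c_k<0}|c_k|x^{(k)}$$

and choose $\varepsilon$ with $\varepsilon v_i<1$ for all $i$. Give $V$ the columns $\varepsilon c_kx^{(k)}$ with $c_k>0$, and give $W$ the columns $\varepsilon|c_k|x^{(k)}$ with $c_k<0$. Add the column $\mathbf 1-\varepsilon v$ to both. □

## III. Arimoto Informations as Average Informations

For $z\in\mathbb R_+^m$ define

$$\Psi(z)=\sum_i(1-e^{-z_i})-(1-e^{-|z|}).$$

If $N$ counts how many of $m$ independent events with probabilities $1-e^{-z_i}$ occur, then $\Psi(z)=\mathsf E(N-1)_+$. Since $(N-1)_+\le\binom N2$,

$$0\le\Psi(z)\le\sum_{i<j}(1-e^{-z_i})(1-e^{-z_j}). \tag{3}$$

*Lemma 3:* For $0<\alpha<2$,

$$\Gamma(2-\alpha)\,h_\alpha(x)=\alpha\int_0^\infty\Psi(t\,x^{1/\alpha})\,t^{-1-\alpha}\,dt. \tag{4}$$

*Proof:* Fix $z$. By (3), $J(a)=a\int_0^\infty\Psi(tz)t^{-1-a}dt$ is holomorphic for $0<\operatorname{Re}a<2$. For $0<a<1$ we integrate term by term and get

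$$J(a)=\Gamma(2-a)\,\frac{\sum_i z_i^a-|z|^a}{1-a}.$$

The singularity of the right side at $a=1$ is removable, with value $h_1(z)$. So the equality holds on $(0,2)$. Take $a=\alpha$ and $z=x^{1/\alpha}$. □

*Theorem 1:* Let $0\le\alpha<\beta<2$, and let $Z=(Z_1,\dots,Z_m)$ have independent coordinates with the following law. If $\alpha>0$, then $Z_i=S_i^\alpha$, where $S_i$ is positive stable with $\mathsf Ee^{-tS_i}=\exp(-t^{\alpha/\beta})$. If $\alpha=0$, then $\Pr(Z_i\le t)=\exp(-t^{-1/\beta})$. Then

$$\Gamma(2-\beta)\,h_\beta(x)=\Gamma(2-\alpha)\,\mathsf E\,h_\alpha(Zx). \tag{5}$$

Consequently, for every channel and every prior,

$$I_\beta(\pi,W)=\frac{\Gamma(2-\alpha)}{\Gamma(2-\beta)}\;\mathsf E\Big[\,|Z\pi|\;I_\alpha\Big(\frac{Z\pi}{|Z\pi|},W\Big)\Big]. \tag{6}$$

*Proof:* Let $\alpha>0$. Independence gives $\mathsf E\Psi(tSx^{1/\alpha})=\Psi(t^{\alpha/\beta}x^{1/\beta})$. Apply (4) to $Zx$, take expectations, and substitute $s=t^{\alpha/\beta}$. This yields

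$$\Gamma(2-\alpha)\,\mathsf Eh_\alpha(Zx)=\beta\int_0^\infty\Psi(sx^{1/\beta})s^{-1-\beta}ds=\Gamma(2-\beta)h_\beta(x).$$

For $\alpha=0$ we have $h_0(x)=\int_0^\infty(\#\{i:x_i>t\}-1)_+\,dt$. Hence

$$\mathsf Eh_0(Zx)=\int_0^\infty\Psi(t^{-1/\beta}x^{1/\beta})\,dt,$$

and the substitution $s=t^{-1/\beta}$ gives (5). Finally, (6) follows from (5) by Tonelli's theorem and homogeneity. □

*Remark 1:* For $\beta<1$, (5) is equivalent to a classical moment formula for stable and max-stable laws, familiar from the logistic model for extremes [7]. For $\beta\ge1$ the expectations of $|Zx|$ and $\|Zx\|$ are infinite when $x\ne0$, and only their difference is integrable. For $m=2$ and $\alpha=0$, (6) is an instance of [13, Theorem 11].

*Corollary 1:* If $0\le\alpha\le\beta\le2$, then $W\succeq_\alpha V$ implies $W\succeq_\beta V$.

*Proof:* For $\alpha<\beta<2$ use (6). For $\beta=2$ let $\beta\uparrow2$ and apply dominated convergence. □

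*Example 1:* Let $m=3$. The erasure channel $W_{\rm e}$ has the columns $\frac12e_1,\frac12e_2,\frac12e_3,\frac12\mathbf 1$. The noisy typewriter $W_{\rm t}$ has the columns $\frac12(e_i+e_j)$, $i<j$. For $\alpha>0$, $\alpha\ne1$, and $v=w^{1/\alpha}$,

$$
\begin{aligned}
H_\alpha(w,W_{\rm t})-H_\alpha(w,W_{\rm e})&=\frac{|v|^\alpha-\sum_{i<j}(v_i+v_j)^\alpha+\sum_iv_i^\alpha}{2(1-\alpha)}\\
&=\frac{\alpha(2-\alpha)}2\int_0^{v_1}\!\!\int_0^{v_2}\!\!\int_0^{v_3}|s|^{\alpha-3}\,ds .
\end{aligned}
$$

The last expression is also valid for $\alpha=1$, by continuity. For $\alpha=0$ the difference is $\frac12\min_iw_i$. Thus $W_{\rm e}\succeq_\alpha W_{\rm t}$ for $0\le\alpha\le2$. For every $\alpha>2$ the comparison is strictly reversed at all strictly positive priors.

## IV. Orderings and Uncertainty Functions

A smooth function $u$ on $(0,\infty)^m$ is *completely monotone* if $(-1)^n\partial_{k_1}\cdots\partial_{k_n}u\ge0$ for all $n\ge0$ and all indices. By the multivariate Bernstein theorem [5, Ch. 4], this holds if and only if $u$ is the Laplace transform of a nonnegative measure on $\mathbb R_+^m$. A signed measure is determined by its Laplace transform when the latter converges absolutely.

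*Theorem 2:* Let $0<\alpha<2$, let $g$ be an uncertainty function, and put $G(z)=g(z^\alpha)$. The following statements are equivalent:

i) $g$ respects $\succeq_\alpha$;

ii) for all $i\ne j$, the distributional derivative $\partial_i\partial_jG$ on $(0,\infty)^m$ is a completely monotone function;

iii) there are a measure $\gamma$ on $\Delta^\circ$ and constants $c_{ij}\ge0$ such that

$$g(x)=\int_{\Delta^\circ}h_\alpha(wx)\,d\gamma(w)+\sum_{i\ne j}c_{ij}\,x_i^{1/\alpha}x_j^{1-1/\alpha}, \tag{7}$$

where the last sum is absent if $\alpha\le1$.

The representation (7) is unique. If i) fails, it fails for a pair of channels with finite outputs.

*Proof:* i) ⟹ ii). For $s>0$ let $\delta_k\phi(z)=\phi(z+se_k)-\phi(z)$. Fix $z\in(0,\infty)^m$ and $i\ne j$, and put

$$D=(-1)^n\delta_{k_1}\cdots\delta_{k_n}\delta_i\delta_j,\qquad Lg=(DG)(z).$$

The operator $D$ annihilates every function of a single coordinate, in particular $z_k^\alpha$. So $L$ satisfies the assumptions of Lemma 2. For the same reason,

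$$D\,\Psi(\lambda z)=D\,e^{-\langle\lambda,z\rangle}\ge0\qquad\text{for }\lambda\in\mathbb R^m_+ .$$

By (4), $L[h_\alpha(w\,\cdot)]\ge0$ for all $w$. The channels of Lemma 2 therefore satisfy $W\succeq_\alpha V$, and i) with $w=\mathbf 1$ gives $Lg\ge0$.

Dividing by $s^{n+2}$ and letting $s\downarrow0$, we find that $(-1)^n\partial_{k_1}\cdots\partial_{k_n}\partial_i\partial_jG$ is a nonnegative distribution, hence a measure. A distribution all of whose derivatives are measures is a smooth function [19, Ch. VI]. This proves ii). Only channels with finite outputs were used.

ii) ⟹ iii). Let $\partial_i\partial_jG$ be the Laplace transform of $\mu_{ij}$. Since derivatives commute,

$$\lambda_k\lambda_l\,\mu_{ij}=\lambda_i\lambda_j\,\mu_{kl}\quad(i\ne j,\ k\ne l),\qquad \lambda_k\,\mu_{ij}=\lambda_i\,\mu_{kj}\quad(i,j,k\text{ distinct}).$$

Let $\Lambda$ be the complement of the axes in $\mathbb R_+^m$. By the first relation, the measures $\mu_{kl}/(\lambda_k\lambda_l)$ on the sets $\{\lambda_k\lambda_l>0\}$ are restrictions of one measure $\nu$ on $\Lambda$, and $\mu_{ij}=\lambda_i\lambda_j\nu$ on $\Lambda$. By the second relation, $\mu_{ij}$ has no mass on the $k$th open semiaxis for $k\ne i,j$.

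The function $\partial_i\partial_jG$ is homogeneous of degree $\alpha-2$. Hence, for $c>0$,

$$\mu_{ij}(cB)=c^{2-\alpha}\mu_{ij}(B),\qquad \nu(cB)=c^{-\alpha}\nu(B).$$

In particular $\mu_{ij}$ has no atom at the origin, and for some $a_{ij}\ge0$,

$$\partial_i\partial_jG(z)=\int_\Lambda\lambda_i\lambda_je^{-\langle\lambda,z\rangle}d\nu(\lambda)+a_{ij}z_j^{\alpha-2}+a_{ji}z_i^{\alpha-2}. \tag{8}$$

Integrate (8) over $[\varepsilon,z_i]\times[\varepsilon,z_j]$ with the other coordinates equal to $\varepsilon$, and let $\varepsilon\downarrow0$. Continuity of $G$ and monotone convergence give

$$G(z_ie_i+z_je_j)=\int_\Lambda(1-e^{-\lambda_iz_i})(1-e^{-\lambda_jz_j})\,d\nu+a_{ij}z_i\int_0^{z_j}s^{\alpha-2}ds+a_{ji}z_j\int_0^{z_i}s^{\alpha-2}ds .$$

All terms must be finite, so $a_{ij}=0$ if $\alpha\le1$. For $\alpha>1$ put $c_{ij}=a_{ij}/(\alpha-1)$. By (3) and dominated convergence, the function

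$$G_1(z)=\int_\Lambda\Psi(\lambda z)\,d\nu(\lambda)+\sum_{i\ne j}c_{ij}z_iz_j^{\alpha-1}$$

is finite and continuous on $\mathbb R_+^m$. It vanishes on the axes, and by (8) it has the same mixed second differences as $G$. Thus $G-G_1$ is a sum of functions of one variable that vanishes on the axes, and so $G=G_1$.

Each $\lambda\in\Lambda$ is uniquely of the form $tw^{1/\alpha}$ with $t>0$ and $w\in\Delta^\circ$. Put

$$\gamma(A)=\Gamma(2-\alpha)\,\nu\{tw^{1/\alpha}:t>1,\ w\in A\}.$$

This measure is finite on sets where two coordinates are bounded away from zero. By homogeneity, $\nu$ is the image of $\alpha\,\Gamma(2-\alpha)^{-1}t^{-1-\alpha}dt\,d\gamma(w)$. Now (4) turns $G=G_1$ into (7).

Conversely, any representation (7) yields (8), with $\nu$ obtained from $\gamma$ in this way. Uniqueness of Laplace transforms therefore determines $\gamma$ and the $c_{ij}$.

iii) ⟹ i). The integral in (7) respects $\succeq_\alpha$ by Tonelli's theorem. If $\alpha>1$, then

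$$\varepsilon^{-1/\alpha}h_\alpha(\varepsilon x_i,x_j)\longrightarrow\frac{\alpha}{\alpha-1}\,x_i^{1/\alpha}x_j^{1-1/\alpha}\qquad(\varepsilon\downarrow0).$$

By the mean value theorem, the left side is at most $\text{const}\cdot(x_i+x_j)$ for $\varepsilon\le1$. Dominated convergence shows that the remaining terms respect $\succeq_\alpha$ too. □

*Remark 2:* For $\alpha=1$ the theorem says that an uncertainty function respects the more capable ordering exactly when its mixed second derivatives are completely monotone. The step ii) ⟹ iii) is modeled on the Lévy–Khintchine representation on semigroups [3]. The analogous description of the mixtures of $\max_iw_ix_i$, which corresponds to $\alpha=0$, is due to Ressel [17].

The *standard measure* $\sigma_W$ of a channel is the image of $\sum_iP_i$ under $p/|p|\in\Delta$. Two channels are equivalent as statistical experiments if and only if their standard measures coincide [4], [20]. The next theorem resembles the characterization of sufficiency in [13, Theorem 14], but it assumes no stochastic kernel leading from $W$ to $V$.

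*Theorem 3:* Let $0\le\alpha<\beta<2$ and $W\succeq_\alpha V$. If $I_\beta(\pi,W)=I_\beta(\pi,V)$ for one prior with all $\pi_i>0$, then $W$ and $V$ are equivalent.

*Proof:* By Corollary 1 we may assume $\alpha>0$. The function $w\mapsto H_\alpha(w,V)-H_\alpha(w,W)$ is continuous and nonnegative. By Theorem 1 it has zero expectation at $w=Z\pi$, and the law of $Z\pi$ has full support. So the function vanishes identically.

Now $H_\alpha(w,W)=\int_{\Delta^\circ} h_\alpha(xw)\,d\sigma_W(x)$ is an uncertainty function of $w$, written in the form (7). By uniqueness, $\sigma_W=\sigma_V$ on $\Delta^\circ$. The masses at the vertices agree because $\int x_i\,d\sigma_W=\int x_i\,d\sigma_V=1$. □

## V. Implications Between the Orderings

We start with two inputs. For $0\le\kappa<1$ consider the Wright function

$$M_\kappa(t)=\sum_{n=0}^\infty\frac{(-t)^n}{n!\,\Gamma(1-\kappa-\kappa n)} .$$

It is entire and bounded on $[0,\infty)$, and $M_0(t)=e^{-t}$. For $0<\kappa<1$, $t\ge0$ and $z>0$ it satisfies (see [14])

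$$\int_0^\infty e^{-\lambda z}\lambda^{-\kappa}M_\kappa(t\lambda^{-\kappa})\,d\lambda=z^{\kappa-1}e^{-tz^\kappa}. \tag{9}$$

*Theorem 4:* Let $m=2$, $\alpha,\beta\ge0$ and $\alpha\ne\beta$, and read $1/0=\infty$. Then $\succeq_\alpha$ implies $\succeq_\beta$ if and only if $\alpha<\beta$ and one of the following conditions holds:

a) $\beta\le2$;

b) $2<\beta<3$, $\ 1/\alpha+1/\beta>1$, and

$$\int_0^\infty\big[M_{\alpha/\beta}(0)^2-M_{\alpha/\beta}(t)^2\big]\,t^{1-\beta}\,dt\ge0; \tag{10}$$

c) $\beta\ge3$ and $1/\alpha+1/\beta\ge1$.

In particular, if $\alpha\le1$ then $\succeq_\alpha$ implies $\succeq_\beta$ for all $\beta>\alpha$. In every case of failure there is a counterexample with finite outputs.

*Proof:* For $\alpha,\beta>0$ put $\kappa=\alpha/\beta$. Direct differentiation, also for $\beta=1$, gives

$$\partial_1\partial_2\,h_\beta(z^\alpha)=\beta\kappa^2u(z),\qquad u(z)=(z_1z_2)^{\kappa-1}(z_1^\kappa+z_2^\kappa)^{\beta-2}. \tag{11}$$

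Sums, products and mixtures of completely monotone functions are completely monotone. So are $z_i^{-a}$ and $(z_1^\kappa+z_2^\kappa)^{-a}$ for $a\ge0$ and $0<\kappa\le1$, the latter being a mixture of the functions $e^{-tz_1^\kappa}e^{-tz_2^\kappa}$.

*Step 1: $0<\alpha<2$ and $\beta>0$.* By Theorem 2, the implication holds if and only if $u$ is completely monotone. Put $\theta=\kappa(\beta-1)$. The function $u(z_1,1)$ behaves like $z_1^{\kappa-1}$ at zero and like $z_1^{\theta-1}$ at infinity. If it is nonincreasing, then $\kappa\le1$ and $\theta\le1$. These necessary conditions say that $\alpha<\beta$ and $1/\alpha+1/\beta\ge1$, and we assume them for the rest of this step.

If $\beta\le2$, Corollary 1 applies. Otherwise put $r=\beta-2>0$ and write

$$u=(z_1z_2)^{\theta-1}F_r,\qquad F_r(z)=(z_1^{-\kappa}+z_2^{-\kappa})^r .$$

Then

$$\partial_1\partial_2F_r=r(r-1)\kappa^2(z_1z_2)^{-1-\kappa(r-1)}(z_1^\kappa+z_2^\kappa)^{r-2}. \tag{12}$$

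Suppose $r\ge1$. Clearly $F_1$ is completely monotone. For $1<r<2$ the function (12) is completely monotone, and hence so is

$$F_r(z)=z_1^{-\kappa r}+z_2^{-\kappa r}+\int_{\mathbb R_+^2}(\partial_1\partial_2F_r)(z+y)\,dy .$$

Since $F_{r+1}=F_1F_r$, the same holds for all $r\ge1$, and therefore for $u$. This settles c).

Suppose $0<r<1$. If $\theta=1$, then $u=F_r$ and (12) is negative, so the implication fails. Let $\theta<1$, write $M=M_\kappa$, and define for $a,b>0$

$$\Phi(a,b)=\int_0^\infty\big[M(0)^2-M(ta)M(tb)\big]\,t^{-1-r}\,dt .$$

The bracket is bounded in absolute value by $\text{const}\cdot\min\{1,t(a+b)\}$. Hence $\Phi$ is continuous, and its defining integral is absolutely bounded by $\text{const}\cdot(a^r+b^r)$. Insert

$$y^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-ty})\,t^{-1-r}dt,\qquad y=z_1^\kappa+z_2^\kappa,$$

into (11) and apply (9). We obtain

$$u(z)=\frac r{\Gamma(1-r)}\int_{\mathbb R_+^2}e^{-\langle\lambda,z\rangle}(\lambda_1\lambda_2)^{-\kappa}\,\Phi(\lambda_1^{-\kappa},\lambda_2^{-\kappa})\,d\lambda .$$

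Fubini's theorem applies because $\kappa(1+r)=\theta<1$. So $u$ is completely monotone if and only if $\Phi\ge0$. The inequality $2M(ta)M(tb)\le M(ta)^2+M(tb)^2$ gives

$$\Phi(a,b)\ge\tfrac12(a^r+b^r)\,\Phi(1,1).$$

Thus $\Phi\ge0$ is equivalent to $\Phi(1,1)\ge0$, which is (10). This settles b).

If $0<r<1$ and $\kappa\le1/2$, complete monotonicity is also evident from

$$u=\big(z_1^{2\kappa-1}z_2^{\kappa-1}+z_1^{\kappa-1}z_2^{2\kappa-1}\big)(z_1^\kappa+z_2^\kappa)^{r-1}. \tag{13}$$

Together with a) and c), this shows that the implication holds whenever $0<\alpha\le1$ and $\beta>\alpha$.

*Step 2: $\alpha=0$.* One of a)–c) holds for each $\beta>0$, since $M_0$ is decreasing. The implication follows from Corollary 1 for $\beta\le2$, and through $\succeq_1$ and Step 1 for $\beta>2$.

*Step 3: $\alpha\ge2$ and $\beta>0$.* The stated conditions exclude this case, so we need a counterexample. For a rectangle $B\subset(0,\infty)^2$ let $A_Bg$ be the mean of $\partial_1\partial_2[g(z^\alpha)]$ over $B$. This is a combination of four values of $g$ of the kind allowed in Lemma 2. For $0<\varepsilon\le1/2$ take

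$$B_0=[1,2]^2,\qquad B_1=[\varepsilon,2\varepsilon]\times[1,2],\qquad B_2=[1,2]\times[\varepsilon,2\varepsilon].$$

With $v=w^{1/\alpha}$ we have $\partial_1\partial_2h_\alpha(wz^\alpha)=\alpha v_1v_2\langle v,z\rangle^{\alpha-2}$, which is nondecreasing in $z_1$. Moreover, $\langle v,z\rangle$ is at most $4\max\{v_1,v_2\}$ on $B_0$, at least $v_2$ on $B_1$, and at least $v_1$ on $B_2$. So both functionals

$$L=A_{B_0}-A_{B_1},\qquad L'=4^{\alpha-2}(A_{B_1}+A_{B_2})-A_{B_0}$$

are nonnegative on every $h_\alpha(w\,\cdot)$.

By (11), as $\varepsilon\downarrow0$ the means $A_{B_1}h_\beta=A_{B_2}h_\beta$ tend to $\infty$ if $\kappa<1$ and to $0$ if $\kappa>1$. The mean $A_{B_0}h_\beta$ is a positive constant. Hence $Lh_\beta<0$ or $L'h_\beta<0$ for small $\varepsilon$, and Lemma 2 supplies the counterexample.

*Step 4: $\beta=0<\alpha$.* Choose $0<\beta'<\min\{\alpha,2\}$. Step 1 or Step 3 gives a pair ordered by $\succeq_\alpha$ but not by $\succeq_{\beta'}$. By Corollary 1 it is not ordered by $\succeq_0$. □

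*Remark 3:* Condition (10) is not redundant. Fix $2<\beta<3$. The admissible $\alpha<\beta$ form an interval starting at $0$, by Corollary 1. This interval is closed, because complete monotonicity passes to the limit in (11). By (13) and the case $\theta=1$, its right endpoint lies in $[\beta/2,\ \beta/(\beta-1))$.

*Theorem 5:* Let $m\ge3$, $\alpha,\beta\ge0$ and $\alpha\ne\beta$. Then $\succeq_\alpha$ implies $\succeq_\beta$ if and only if $\alpha<\beta\le2$. In every other case there is a counterexample with finite outputs.

*Proof:* Sufficiency is Corollary 1. By Lemma 1 i), a counterexample with fewer inputs yields one with $m$ inputs. Theorem 4 provides a counterexample unless $\alpha<\beta$ and $\alpha<2$. If $\alpha<2<\beta$, Example 1 provides one. □

## VI. Orderings and Divergences

Let $m=2$ and $W=(P,Q)$. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and let $D_f(W)=D_f(P,Q)\in[0,\infty]$ be the f-divergence. For twice continuously differentiable $f$, Theorem 11 of [13] reads

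$$D_f(W)=\int_0^\infty(1+t)\,I_0\Big(\Big(\frac1{1+t},\frac t{1+t}\Big),W\Big)\,f''(t)\,dt. \tag{14}$$

The next theorem identifies the divergences for which $I_0$ can be replaced by $I_\alpha$. Unbounded divergences are included.

*Theorem 6:* Let $0<\alpha<2$. The implication $W\succeq_\alpha V\Rightarrow D_f(W)\ge D_f(V)$ holds if and only if $f$ is smooth and

$$t^{2\alpha-1}f''(t^\alpha)=\int_{[0,1]}(vt+1-v)^{\alpha-2}\,d\tau(v),\qquad t>0, \tag{15}$$

for a finite nonnegative measure $\tau$. If $\tau$ has no atoms at $0$ and $1$, then $D_f$ is an average of α-informations over priors, with respect to a σ-finite measure.

*Proof:* Put $g(x)=-x_2f(x_1/x_2)$ on $(0,\infty)^2$. For positive channels with finite outputs, $H_g(\mathbf 1,W)=-D_f(W)$. In the sense of distributions,

$$\partial_1\partial_2\,g(z^\alpha)=\alpha^2z_1^{2\alpha-1}z_2^{-\alpha-1}f''\big((z_1/z_2)^\alpha\big). \tag{16}$$

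The proof of i) ⟹ ii) in Theorem 2 used only such channels and the weight $w=\mathbf 1$. So the stated implication makes (16) a completely monotone function, homogeneous of degree $\alpha-2$. In the coordinates $\lambda=s(v,1-v)$, its Bernstein measure is a constant multiple of $s^{1-\alpha}ds\,d\tau(v)$. Integrating over $s$ at $z=(t,1)$ gives (15).

Conversely, let $f_v$ satisfy (15) with the unit mass at $v$. For $0<v<1$ put $w=(v^\alpha,(1-v)^\alpha)$. The function $t\mapsto h_\alpha(w)-h_\alpha(w_1t,w_2)$ generates the divergence $|w|\,I_\alpha(w/|w|,W)$. By (16) and the formula for $\partial_1\partial_2h_\alpha(wz^\alpha)$ in Step 3 above, which holds for all $\alpha>0$, its second derivative is $v(1-v)f_v''/\alpha$. Hence $D_{f_v}$ is a positive multiple of an α-information.

As $c\downarrow0$ we have $(t+c)^{\alpha-2}\uparrow t^{\alpha-2}$ and $(ct+1)^{\alpha-2}\uparrow1$. By (14), $D_{f_0}$ and $D_{f_1}$ are thus monotone limits of such multiples. Finally, (14) and Tonelli's theorem give $D_f=\int D_{f_v}\,d\tau(v)$. □

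For $\alpha=1$, (15) says that $D_f$ respects the more capable ordering exactly when $tf''(t)$ is a Stieltjes function.

*Example 2:* The power divergence of order $s\in\mathbb R$ has $f''(t)=t^{s-2}$. Then (16) equals $\alpha^2z_1^{\alpha s-1}z_2^{\alpha(1-s)-1}$. So, for $0<\alpha<2$, this divergence respects $\succeq_\alpha$ if and only if

$$1-1/\alpha\le s\le1/\alpha .$$

*Example 3:* By van Dijk's criterion [21], $W$ is less noisy than $V$ if and only if $I_1(\pi,W)-I_1(\pi,V)$ is concave in $\pi$. For two inputs with densities $p,q$, the second derivative of $I_1(\pi,W)$ in $\pi_1$ is

$$-\int\frac{(p-q)^2}{\pi_1p+\pi_2q}\,d\mu=\frac{H_g(\pi,W)}{(\pi_1\pi_2)^2}-\frac1{\pi_1\pi_2},\qquad g(x)=\frac{x_1x_2}{x_1+x_2}.$$

Thus $\succeq_\alpha$ implies the less noisy ordering exactly when $g$ respects $\succeq_\alpha$. Here

$$\partial_1\partial_2\,g(z^\alpha)=2\alpha^2(z_1z_2)^{2\alpha-1}(z_1^\alpha+z_2^\alpha)^{-3}.$$

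This is completely monotone for $0<\alpha\le1/2$, and it increases near $z_1=0$ for $\alpha>1/2$. Theorem 2 therefore decides the cases $0<\alpha<2$. The case $\alpha=0$ follows from Corollary 1. For $\alpha\ge2$ the ordering $\succeq_\alpha$ does not even imply $\succeq_1$, by Theorem 4. Hence, for two inputs, $\succeq_\alpha$ implies the less noisy ordering if and only if $\alpha\le1/2$.

## VII. Orderings and Error Exponents

In this section all output alphabets are finite. Gallager's function [8] is

$$E_0(\rho,\pi,W)=-\ln\int\Big(\sum_i\pi_ip_i^{1/(1+\rho)}\Big)^{1+\rho}d\mu .$$

With $\alpha=1+\rho$ it satisfies

$$e^{-E_0(\rho,\pi,W)}=|\pi^\alpha|+\rho\,H_\alpha(\pi^\alpha,W). \tag{17}$$

The random coding exponent $E_{\rm r}(R,\pi,W)$ and the sphere-packing exponent $E_{\rm sp}(R,\pi,W)$ are the suprema of $E_0-\rho R$ over $0\le\rho\le1$ and over $\rho\ge0$, respectively.

*Theorem 7:* The following statements are equivalent:

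i) $W$ is more capable than $V$;

ii) $E_0(\rho,\pi,W)\ge E_0(\rho,\pi,V)$ for all $\pi$ and all $0\le\rho\le1$;

iii) $E_{\rm r}(R,\pi,W)\ge E_{\rm r}(R,\pi,V)$ for all $\pi$ and all $R\ge0$.

If these hold and $W,V$ are not equivalent, then ii) is strict for $0<\rho<1$ and strictly positive $\pi$. If $m=2$, then i) implies ii) for all $\rho\ge0$, and hence the same inequality for $E_{\rm sp}$. If $m\ge3$, then i) does not imply ii) for any $\rho>1$.

*Proof:* Corollary 1 and (17) give i) ⟹ ii), and ii) ⟹ iii) is clear. Since $E_{\rm r}(R,\pi,W)>0$ exactly when $R<I_1(\pi,W)$ [8], iii) implies i). The other assertions follow from (17) and Theorems 3, 4 and 5. □

*Example 4:* In Example 1, $W_{\rm e}$ is more capable than $W_{\rm t}$. For uniform $\pi$,

$$E_0(\rho,\pi,W_{\rm e})=-\ln\frac{1+3^{-\rho}}2,\qquad E_0(\rho,\pi,W_{\rm t})=\rho\ln\frac32 .$$

At rates below $\ln\frac32$, the sphere-packing exponent of $W_{\rm t}$ is infinite, while that of $W_{\rm e}$ is at most $\ln2$.

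*Corollary 2:* Let $W$ be a binary-input output-symmetric channel. Let BEC and BSC be the binary erasure and binary symmetric channels with the same Shannon capacity. For every $n$, every distribution $\pi$ on $\{0,1\}^n$ and every $\alpha\ge1$,

$$H_\alpha(\pi,\mathrm{BEC}^{\otimes n})\le H_\alpha(\pi,W^{\otimes n})\le H_\alpha(\pi,\mathrm{BSC}^{\otimes n}).$$

*Proof:* Geng *et al.* [9] proved that $\mathrm{BEC}\succeq_1W\succeq_1\mathrm{BSC}$. Apply Theorem 4 and then Lemma 1 ii). □

For $n=1$ and uniform $\pi$ this recovers the extremality result of [10]. The corollary extends it to every code and every distribution of the codewords.

Hirche [11] proposed studying Rényi versions of the less noisy ordering. For the Rényi orders in $[1/2,1]$ they all coincide with the classical one. Below, $KW$ denotes the channel $W$ preceded by a channel $K$ with finite input alphabet.

*Corollary 3:* Fix $1\le\alpha\le2$. Then $W$ is less noisy than $V$ if and only if $KW\succeq_\alpha KV$ for all $K$.

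*Proof:* For $\alpha=1$ this is the definition. By Corollary 1 it remains to show that the condition for $\alpha=2$ implies the less noisy ordering. We use the local expansion familiar from Makur and Polyanskiy [15].

Let $K$ have the two rows $\pi$ and $\pi+\varepsilon v$, where $\pi$ is strictly positive and $\sum_iv_i=0$. Since $h_2(a,b)=2\sqrt{ab}$, the condition says that the Hellinger distance between the two output distributions is at least as large under $W$ as under $V$. Letting $\varepsilon\to0$, we find that $\int\langle v,p\rangle^2/\langle\pi,p\rangle\,d\mu$ is at least as large for $W$ as for $V$. This integral is the negative Hessian of $I_1$ at $\pi$ in the direction $v$. So $I_1(\cdot,W)-I_1(\cdot,V)$ is concave, and van Dijk's criterion applies. □

## References

[1] M. Alsan, "Extremality for Gallager's reliability function $E_0$," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, pp. 4277–4292, 2015.

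[2] S. Arimoto, "Information-theoretical considerations on estimation problems," *Inf. Contr.*, vol. 19, pp. 181–194, 1971.

[3] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. New York: Springer, 1984.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

[5] S. Bochner, *Harmonic Analysis and the Theory of Probability*. Berkeley, CA: Univ. California Press, 1955.

[6] M. H. De Groot, "Uncertainty, information and sequential experiments," *Ann. Math. Statist.*, vol. 33, pp. 404–419, 1962.

[7] A.-L. Fougères, J. P. Nolan, and H. Rootzén, "Models for dependent extremes using stable mixtures," *Scand. J. Statist.*, vol. 36, pp. 42–59, 2009.

[8] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. IT-11, no. 1, pp. 3–18, 1965.

[9] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 6980–6989, 2013.

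[10] A. Guillén i Fàbregas, I. Land, and A. Martinez, "Extremes of error exponents," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, pp. 2201–2207, 2013.

[11] C. Hirche, "Rényi partial orders for BISO channels," arXiv:2508.19951, 2025.

[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, I. Csiszár and P. Elias, Eds. Amsterdam: North-Holland, 1977, pp. 411–423.

[13] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4394–4412, 2006.

[14] F. Mainardi, A. Mura, and G. Pagnini, "The M-Wright function in time-fractional diffusion processes: A tutorial survey," *Int. J. Differ. Equ.*, vol. 2010, Art. 104505, 2010.

[15] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, pp. 5704–5725, 2018.

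[16] F. Österreicher and I. Vajda, "Statistical information and discrimination," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 1036–1039, 1993.

[17] P. Ressel, "Homogeneous distributions—and a spectral representation of classical mean values and stable tail dependence functions," *J. Multivar. Anal.*, vol. 117, pp. 246–256, 2013.

[18] Y. Sakai and K. Iwata, "Sharp bounds on Arimoto's conditional Rényi entropies between two distinct orders," arXiv:1702.00014, 2017.

[19] L. Schwartz, *Théorie des distributions*. Paris: Hermann, 1966.

[20] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[21] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, pp. 712–714, 1997.
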